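# UNIVERSAL COMMUNICATION WITHOUT A COMMON PRIOR: SEARCH AND LEARNING COSTS ADD

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many misunderstandings does it take for two strangers to reach a common language? We study the repeated two-action coordination game of Leshno and Sudan, in which the environment changes along a sequence fixed in advance and the actions have no common labels. Each player has her own prior over languages and knows nothing about the other's. Suppose the priors overlap in mass $\alpha$ on the languages to which both give probability at least $2^{-k}$. If players propose privately drawn languages for each other to learn, order $k/\alpha$ miscoordinations can be necessary. We give one strategy, used by both players and independent of $k$ and $\alpha$, that with public randomization makes $O(k+1/\alpha)$ expected miscoordinations over the whole infinite game. This is optimal in the worst case, even for players who have a noiseless channel at unit cost per bit. Without public randomization we obtain $O(k+1/\alpha+\log T)$ in the first $T$ periods, together with eventual coordination.

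## 1. Introduction

One of the basic facts of learning theory is that a fixed language can be learned at the cost of its description length. A listener who gives probability $2^{-k}$ to the speaker's language, and always makes the most likely guess, errs at most $k$ times. We ask for the corresponding law when there is no fixed speaker. If two strangers each bring their own idea of what a language might be, how many errors must they make before they share one?

Leshno and Sudan model such an encounter as a repeated coordination game in a changing environment. They show that symmetric players can use randomization to reach **eventual coordination**, that is, to miscoordinate only finitely often. In their solution one player ends up passive while the other learns. They give no bound on the number of miscoordinations, and both players' strategies are built from the same set of possibilities.

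Formally, we give Alice and Bob arbitrary priors $P$ and $Q$ over languages. A language is a rule for choosing between the two actions of each period. Each player knows only her own prior, and finds out what her languages prescribe only as the periods arrive. Let $\alpha$ be the mass that $P$ and $Q$ share on languages of probability at least $2^{-k}$ under both. The players face two tasks. They must **search** for common ground, which is only an $\alpha$ fraction of what each has in mind. They must also **learn** the $k$ bits that single out one language within it.

The natural solution multiplies these costs. Alice speaks a random language, Bob spends $k$ errors trying to learn it, and they repeat this about $1/\alpha$ times. It is not obvious that they can do better, since any discussion of which language to try would itself require a language.

Our main result is that the costs add. With a public randomization device, one symmetric strategy makes $O(k+1/\alpha)$ expected miscoordinations in total, for all priors and all $k$ simultaneously (Theorem 4). The device names neither an action nor a player. No strategies do better in the worst case, even if the players have assigned roles, know $k$ and $\alpha$, and can buy bits on a perfect channel (Theorem 2). Thus a channel that both already understand would save them only a constant factor in the worst case. We also prove that the multiplicative cost is unavoidable for the passive–active scheme just described (Theorem 3).

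Finally, we dispense with the public device by extracting common randomness from the miscoordinations themselves. This adds $O(\log T)$ miscoordinations in the first $T$ periods and keeps the expected total finite (Theorem 5). The optimal bound therefore survives for all horizons up to $2^{k+1/\alpha}$. Our strategies are not claimed to be computationally efficient.

1.1. **Related and prior work.** The closest work is that of Leshno and Sudan, whose game we use. It builds on Crawford and Haller (1990), where the environment is fixed and one success settles the problem. Blume (2000) studies how partial common structure speeds up coordination. Montagna and Osherson (1999) and Case et al. (2005) study which sets of partners a computable player can eventually coordinate with.

Juba and Sudan (2008) and Goldreich et al. (2012) construct universal communicators by enumeration, and show that exponential overhead is unavoidable against arbitrary helpful partners. Juba and Sudan (2011) propose to measure the compatibility of two priors by their overlap, and obtain a multiplicative overhead governed by its inverse. We take this measure from them. Juba et al. (2011) and Haramaty and Sudan (2016) study compression under different priors, with a channel and message names already shared.

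Several of our tools are classical.

- Prediction by majority is due to Barzdin and Freivalds (1972); see also Littlestone (1988).
- Correlated sampling is due to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2009); see also Bavarian et al. (2020). We use the version with exponential clocks (Li and El Gamal (2018), Moulton and Jiang (2018)).
- To remove public randomness we combine jointly controlled lotteries (Aumann and Maschler (1995)) with the sampling argument of Newman (1991). Gan (2026) uses a fixed public table for a similar purpose in multiplayer bandits.

Correlated sampling alone would solve our problem if whole languages had common names in advance. Here only their pasts can be named, and languages that have agreed so far may separate at any time. Our main contribution is a rule for how long to stay with a tentative agreement, together with its analysis. Corollary 1 can be read as an analogue, for players without a channel, of the linear-cost protocol for set disjointness of Håstad and Wigderson (2007).

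1.2. **Organization of this paper.** Section 2 illustrates the two costs, and Section 3 sets up the model. Section 4 contains the main construction, for players with assigned roles. Section 5 proves the lower bounds. Section 6 removes the roles, the knowledge of the parameters and the public device. Section 7 concludes.

## 2. Coordination as search and learning

The examples in this section are informal. The first shows where the two costs come from.

**Example 1.** Alice and Bob attend a conference that rotates among $\ell$ cities. Each time they are offered two new restaurants, and they want to pick the same one. Alice can compare restaurants by any of $W$ attributes, such as price or distance. One of her languages consists of an attribute together with a choice, for each city, of whether to take the higher or the lower restaurant. Bob has $W$ attributes of his own. Exactly one attribute is on both lists, and neither player knows which. With uniform priors, $\alpha=1/W$ and $k$ is about $\ell+\log W$.

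Suppose Alice follows a random one of her languages. Her first $\ell$ choices are then pure noise, whichever attribute she uses. Testing an attribute in this way costs about $\ell/2$ dinners, and about $W$ attributes must be tested.

The players can do better by using the past. Once some dinners have taken place, a language can be described by the list of occasions on which it agreed with Alice's actual choice. Both players understand this description. A common lottery over such descriptions makes them pick the same language with probability about $1/W$, and a wrong pick is exposed almost at once. The next example shows the two obstacles that remain.

**Example 2.** Suppose new cities join the circuit only rarely. Each new city may cause a miscoordination even when the players have found the right attribute. If they restart the search after every failure, they again pay about $\ell W$. So they must be patient.

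Now suppose instead that all $W$ attributes look common at first. In each of $\log W$ eras, half of the remaining attributes require $\ell$ new bits to be learned and then turn out not to be common. Players who always tolerate $\ell$ failures pay about $\ell\log W$. So they must not be uniformly patient.

Our strategy maintains a slowly rising complexity level. It grants patience to a tentative agreement only to the extent that the agreement is simpler than the current level.

## 3. Model and Definitions

Two players act simultaneously in periods $t=1,2,\ldots$. For the analysis we label the two actions of each period by $\pm1$. The players coordinate if they take the same action. After each period both learn whether they coordinated, and hence what the other did. Logarithms are to base two, products of strings are coordinatewise, and $z_+=\max(z,0)$.

As in Leshno and Sudan, the sequence of environments is fixed before play. A **language** can therefore be identified with a sequence $L\in\{\pm1\}^{\mathbb N}$. A **prior** is a probability measure $P$ on languages. We write $P(L)$ for the mass of the single language $L$. For a finite string $v$, we write $P(v)$ for the mass of the languages that begin with $v$.

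Each player has a private **labeling** $\sigma\in\{\pm1\}^{\mathbb N}$. The action that we call $c$ in period $t$ is called $\sigma_tc$ by her. She does not know $\sigma$.

**Definition 1.** A **strategy** is a randomized rule that, in period $t$, receives the past actions of both players and the masses that its owner's prior gives to strings of length at most $t$. All of these are written in its owner's labels, and it returns an action in those labels. Under **public randomization**, both players also observe at the start of each period a common, fresh, uniform draw from $[0,1]$.

Thus a player can apply her languages to the situations she has seen, but not to future ones. She is told nothing about her partner's prior or labeling.

**Definition 2.** For priors $P,Q$ and an integer $k\ge1$, the **overlap at complexity $k$** is
$$\alpha_k(P,Q)=\sum_{L:\ \min(P(L),Q(L))\ge2^{-k}}\min(P(L),Q(L)).$$
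We set
$$\kappa(P,Q)=\min_{k\ge1}\Big(k+\frac1{\alpha_k(P,Q)}\Big).$$

The number $\kappa$ is finite exactly when some language has positive probability under both priors. Let $M_T$ be the number of miscoordinations in the first $T$ periods, and let $M$ be the total number. If $\mathbb E M<\infty$, the players eventually coordinate with probability one.

**Remark.** We will use the following **halving rule**. A player keeps a set of candidate languages, guesses the symbol favored by the larger prior mass among them, and then discards the candidates that disagree with the true symbol. Every wrong guess at least halves the mass of the candidates. So if this mass falls from $q$ to $q'>0$, she makes at most $\log(q/q')$ wrong guesses.

## 4. Asymmetric Coordination: positive results

In this section the players have public randomization, agree on who is Alice and who is Bob, and share an integer $N\ge1$. Alice has prior $P$ and Bob has prior $Q$.

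Suppose $s$ periods have been played, and let $a_1,\ldots,a_s$ be Alice's actions. The **name** of a string $v$ of length $s$ is $(v_1a_1,\ldots,v_sa_s)$. Labelings cancel in these products, so both players compute the same name.

The procedure $\mathrm{Search}(N)$ may be started after any history. It consists of consecutive trials $n=1,\ldots,128N$. Trial $n$ has **level** $x_n=n/128$ and begins after period $s_n$. It runs as follows, with fresh randomness.

1. The public device independently draws a **patience** $b$, uniform on $\{1,\ldots,N\}$, and a fair coin that makes one player the **leader** and the other the **follower**. For each name $w$ of length $s_n$ it also draws an exponential variable $Z_w$ of mean one and, in each period $t$ of the trial, a fair sign $R_{w,t}$.

2. Each player selects the string $v$ of length $s_n$ that minimizes $Z_{\mathrm{name}(v)}$ divided by her own prior mass of $v$. She is **willing** if this mass is at least $2^{b-x_n}$. An unwilling player acts by fresh private coin flips throughout the trial.

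3. A willing leader, whose selection has name $w$, privately extends it by one symbol each period. She samples the symbol from her prior, conditioned on her string so far, and plays it multiplied by $R_{w,t}$.

4. A willing follower, whose selection has name $w$, guesses the more likely next symbol of his string under his own prior. He plays the guess multiplied by $R_{w,t}$. He then appends to his string his partner's action multiplied by $R_{w,t}$.

5. The trial ends in the first period $u$ at which its number of miscoordinations exceeds $\min\{b,(u-s_n)/4\}$. Then $s_{n+1}=u$.

Multiplying by a sign means taking a given action or the other one, so no step needs common labels. If a trial never ends, we set all later $s_n$ to $\infty$. The procedure ends if its last trial ends.

**Theorem 1.** *For all priors and labelings, and after any history, the following hold.*

*(a) The expected number of miscoordinations during $\mathrm{Search}(N)$ is at most $2\cdot10^4N$.*

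*(b) If $N\ge12\,\kappa(P,Q)$, the probability that $\mathrm{Search}(N)$ ever ends is at most $1/20$.*

We have not optimized the constants. The heart of the theorem is part (a): a single trial can cost $N$, yet the average trial costs $O(1)$.

Here is the idea. A trial is expensive in expectation only if much shared mass has complexity well below the level. Since the level rises slowly, that mass was already available to many earlier trials. One of them would probably have selected it, and would still be running. The difficulty is that a trial can fail despite a good selection, if it starts just before a burst of new information. We control these failures with a maximal inequality.

For a finite or infinite string $v$, let $o(v)=\min(P(v),Q(v))$. When $o(v)>0$, define
$$D(v)=\log\frac1{o(v)},\qquad \rho(v)=\Big|\log\frac{P(v)}{Q(v)}\Big|,\qquad \Delta(v)=\log\frac1{P(v)Q(v)}=2D(v)-\rho(v).$$
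Sums below range over strings with $o(v)>0$. Both $D$ and $\Delta$ are nondecreasing along a string, and $\rho\le D$. The $o$-masses of the two one-symbol extensions of $v$ sum to at most $o(v)$. Since $o(v)\rho(v)\le\max(P(v),Q(v))$, for every length $s$ we have
$$\sum_{|v|=s}o(v)\,(1+\rho(v))\le2.\tag{1}$$

The shared mass below the level is measured by the deterministic quantity
$$A(n,\tau)=\frac1N\sum_{|v|=\tau}o(v)\,(x_n-D(v))_+^2 .$$
Put $A_n=A(n,s_n)$ if $s_n<\infty$, and $A_n=0$ otherwise. Note that $0\le A_n\le N$.

Call a trial a **match** if both players select the same string and both are willing. In a match the follower's string always equals the leader's, and the miscoordinations are exactly his wrong guesses.

**Lemma 1.** *Condition on the play before trial $n$, with $s_n<\infty$. Both players select a given string $v$ with probability between $o(v)/2$ and $o(v)$. The expected number of miscoordinations in the trial is at most $2+2A_n$.*

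*Proof.* Alice selects $v$ with probability $P(v)$ and Bob with probability $Q(v)$, which gives the upper bound. Suppose $o(v)>0$. Both select $v$ when the clock of every other string $u$ exceeds the clock of $v$ times $\max\{P(u)/P(v),Q(u)/Q(v)\}$. This has probability
$$\Big(\sum_{u\in\{\pm1\}^{s_n}}\max\Big\{\frac{P(u)}{P(v)},\frac{Q(u)}{Q(v)}\Big\}\Big)^{-1}\ge\frac{o(v)}2,$$
where this sum runs over all strings $u$, including $v$.

Suppose the trial is not a match. Then either some player flips private coins, or the two players use independent signs. In both cases the outcomes are independent fair coins. The number of miscoordinations minus a quarter of the elapsed time has drift $1/4$, and it never exceeds $3/4$ during the trial. By optional stopping the trial lasts at most $3$ periods in expectation, and so has at most $3/2$ expected miscoordinations.

A match has at most $b+1$ miscoordinations, and a match on $v$ requires $b\le x_n-D(v)$. Since $\sum_{b=1}^m(b+1)\le2m^2$, matches contribute at most $2A_n$. □

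Write $v_{\le s}$ for the prefix of $v$ of length $s$. An integer $s\le|v|$ is **calm for** $v$ if
$$\Delta(v_{\le u})-\Delta(v_{\le s})\le(u-s)/4\qquad\text{for all integers $u$ with } s<u\le|v|.$$

**Lemma 2.** *Let $o(v)>0$ and $r\le|v|$. At most $4(\Delta(v)-\Delta(v_{\le r}))$ integers $s$ with $r\le s\le|v|$ fail to be calm for $v$.*

*Proof.* This is the usual covering argument. Take the first such $s$ and a witness $u>s$. Then take the first such integer that is at least $u$, and continue. The resulting intervals $[s,u)$ are disjoint and cover all the integers in question. Each has length less than four times the increase of $\Delta$ across it. □

For finite $s_j\le\tau$, let $p_j(\tau)$ be the probability, given the play before trial $j$, that this trial has not ended by period $\tau$. We allow $\tau=\infty$, in which case $p_j(\infty)$ is the probability that the trial never ends.

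**Lemma 3.** *For finite or infinite $\tau$,*
$$p_j(\tau)\ge\frac1{4N}\sum_{\substack{|v|=\tau\\ s_j\text{ calm for }v}}o(v)\,\big(x_j-D(v)-\rho(v_{\le s_j})-1\big)_+ .$$

*Proof.* Think of the leader's entire continuation as sampled at the start of the trial. Fix $v$ in the sum and let $y=v_{\le s_j}$. Fix a player whose prior gives $y$ mass exactly $o(y)$. Consider the event that:

- both players select $y$;
- the fixed player is the leader;
- $D(v)-D(y)+\rho(y)\le b\le x_j-D(y)$;
- the leader's continuation follows $v$.

The first three conditions are independent. Their probabilities are at least $o(y)/2$, $1/2$ and $(x_j-D(v)-\rho(y)-1)_+/N$, respectively. For the last of these, note that the interval for $b$ lies in $[0,N]$ whenever it is nonempty. Given the first three conditions, the fourth has probability at least $o(v)/o(y)$.

On this event the upper bound on $b$ makes the trial a match. The follower's prior gives $y$ mass $2^{\rho(y)-D(y)}$, and gives $v$ mass at least $2^{-D(v)}$. By the halving rule he makes at most $b$ wrong guesses through period $\tau$. By the same rule, his wrong guesses through any period $u\le\tau$ number at most $\Delta(v_{\le u})-\Delta(y)\le(u-s_j)/4$. So the trial has not ended by period $\tau$.

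The events for different $v$ are disjoint, and the lemma follows. □

**Lemma 4.** *Fix $\tau\le\infty$, an index $n\le128N+1$ and a real number $z$. Then*
$$\mathbb P\Big(s_n<\infty,\ \ s_n\le\tau,\ \ \sum_{j<n}p_j(\tau)\ge z\Big)\le e^{-z}.$$

*Proof.* Let $Y_n=\exp(\sum_{j<n}p_j(\tau))$ if $s_n$ is finite and at most $\tau$, and let $Y_n=0$ otherwise. Since $e^p(1-p)\le1$, this is a nonnegative supermartingale with $Y_1\le1$. Apply Markov's inequality. □

*Proof of Theorem 1(b).* Let $k$ attain the minimum in the definition of $\kappa$, and write $\alpha=\alpha_k$. Suppose all trials end.

Let $L$ be a language counted in $\alpha_k$. Then $D(L)\le k$ and $\Delta(L)\le2k$, and $\rho\le k$ on every prefix of $L$. The starting times are distinct, so by Lemma 2 at most $8k$ of them fail to be calm for $L$. For $j>64N$ we have $x_j-2k-1\ge N/4$. Lemma 3 now gives
$$\sum_{j\le128N}p_j(\infty)\ge\frac{\alpha}{16}(64N-8k)\ge3.$$
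By Lemma 4, all trials end with probability at most $e^{-3}<1/20$. □

*Proof of Theorem 1(a).* By Lemma 1 it suffices to bound $\sum_n\mathbb EA_n$, where $n$ runs from $1$ to $128N$.

*Step 1: a maximal function.* Fix a realization of the starting times. Let $\omega$ be an auxiliary random string, finite or infinite, that begins with $v$ with probability $o(v)$ for every finite $v$. It exists because $o$ equals $1$ on the empty string and the extensions of $v$ have total $o$-mass at most $o(v)$.

If $s_i<\infty$, $|\omega|\ge s_i$ and $D(\omega_{\le s_i})\le x_i$, put
$$g_i=2x_i-\Delta(\omega_{\le s_i})=2\big(x_i-D(\omega_{\le s_i})\big)+\rho(\omega_{\le s_i}).$$
Otherwise put $g_i=0$. In the first case $\rho\le N$, so $g_i^2\le8(x_i-D)^2+2N\rho$. By (1),
$$\mathbb E_\omega\, g_i^2\le N(8A_i+4).$$
Define $G_1=0$ and
$$G_n=\max_{1\le m<n}\frac1m\sum_{i=n-m}^{n-1}g_i\quad(n\ge2),\qquad B_n=\frac1N\,\mathbb E_\omega\, G_n^2 .$$
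The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\sum_nG_n^2\le4\sum_ig_i^2$ for every nonnegative sequence $(g_i)$. Hence, in every realization,
$$\sum_nB_n\le32\sum_nA_n+2048N.\tag{2}$$

*Step 2: earlier trials had many chances.* We claim that for every finite $\tau\ge s_n$,
$$\sum_{j<n}p_j(\tau)\ge4A(n,\tau)-\frac{B_n}{32}-65.\tag{3}$$

Fix $v$ of length $\tau$ with $o(v)>0$. The values $g_1,\ldots,g_{n-1}$ and $G_n$ are the same for all $\omega$ that begin with $v$, and we use these values. Put
$$h=(x_n-D(v))_+,\qquad S(v)=\sum_{\substack{j<n\\ s_j\text{ calm for }v}}(x_j-D(v))_+ .$$
We first show that
$$S(v)\ge16h^2-\frac{G_n^2}8-\frac1{128}.\tag{4}$$

Let $m=\lfloor128h\rfloor-1$. If $m<1$, the right side of (4) is negative and there is nothing to prove. Otherwise $1\le m<n$, and for $n-m\le j<n$ we have
$$x_j-D(v)\ge\frac{j-(n-m)+1}{128}>0.$$
Exchanging the order of summation gives
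$$128\,S(v)\ge\sum_{i=n-m}^{n-1}\#\{j:\ i\le j<n,\ s_j\text{ calm for }v\}.$$
For each $i$ in this range $D(v)\le x_i$, so $\Delta(v)-\Delta(v_{\le s_i})\le g_i$. By Lemma 2, the $i$-th count is at least $n-i-4g_i$. Therefore
$$128\,S(v)\ge\frac{m^2}2-4mG_n\ge\frac{m^2}4-16G_n^2 .$$
Finally, $128h\le m+2$ implies $m^2\ge(128h)^2/2-4$. This proves (4).

By Lemma 3 and (1),
$$p_j(\tau)\ge\frac1{4N}\sum_{\substack{|v|=\tau\\ s_j\text{ calm for }v}}o(v)\,(x_j-D(v))_+\ -\ \frac1{2N}.$$
Summing over $j<n\le128N$ gives
$$\sum_{j<n}p_j(\tau)\ge\frac1{4N}\sum_{|v|=\tau}o(v)S(v)-64.$$
Since $\sum_{|v|=\tau}o(v)G_n^2\le NB_n$, substituting (4) proves (3).

*Step 3: closing the estimate.* Fix $n$ and $z>0$. Let $I$ be the deterministic set of finite $\tau$ with $A(n,\tau)\ge z$. For each $\tau\in I$, inequality (3) and Lemma 4 give
$$\mathbb P(s_n\le\tau,\ B_n\le64z)\le e^{65-2z}.$$
These events increase with $\tau$, and $A_n\ge z$ implies $s_n\in I$. Hence
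$$\mathbb P(A_n\ge z)\le\mathbb P(B_n>64z)+\min\{1,e^{65-2z}\}.$$
Integrating over $z$ yields $\mathbb EA_n\le\mathbb EB_n/64+33$. Summing over $n$ and using (2),
$$\sum_n\mathbb EA_n\le\frac12\sum_n\mathbb EA_n+32N+33\cdot128N .$$
The sums are finite, so $\sum_n\mathbb EA_n\le8512N$. By Lemma 1 the expected number of miscoordinations is at most $256N+17024N\le2\cdot10^4N$. □

## 5. The Cost of Coordination: impossibility results

We first show that both terms of $k+1/\alpha$ are needed, even for players who already have a way to talk. Give the players a noiseless channel over which they may send bits at any time. Define their **cost** as the number of miscoordinations plus the number of bits sent. A positive $\alpha_k$ is always at least $2^{-k}$, so the next theorem covers the whole range of parameters.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for every integer $k\ge1$ and every $\alpha\in[2^{-k},1]$. Take any two strategies, which may differ, depend on $k$ and $\alpha$, and use public randomization and the channel. Then there are priors with $\alpha_k(P,Q)\ge\alpha$, and labelings, for which the expected cost is at least $c(k+1/\alpha)$.*

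*Proof.* Let $K$ be the supremum of the expected cost over such priors and labelings. We may assume that $K$ is finite.

Let $P=Q$ be uniform on the $2^k$ sequences of period $k$, so that $\alpha_k=1$. Choose Alice's labeling $\sigma$ uniformly at random. In a period $t\le k$, each player sees the uniform distribution on strings of length $t$, whatever her labeling is. So everything the players have seen before acting is independent of $\sigma_t$, and they miscoordinate with probability $1/2$. Thus $K\ge k/2$.

For the other term let $n=\lfloor1/\alpha\rfloor$. We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Any public-coin protocol that decides, with error at most $1/3$, whether two sets $X,Y\subseteq\{1,\ldots,n\}$ intersect must communicate $\Omega(n)$ bits.

Given $X$ and $Y$, use public coins to draw independent uniform sequences $L_i,L_i',L_i''$ for $i\le n$, and uniform labelings. Let $P$ be uniform on the $L_i$ with $i\in X$ and the $L_i'$ with $i\notin X$. Let $Q$ be uniform on the $L_i$ with $i\in Y$ and the $L_i''$ with $i\notin Y$.

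Put $m=\lceil K\rceil\le2K$. Simulate the game for $100m$ periods, stopping early if the cost exceeds $10m$. Answer "disjoint" exactly when the cost exceeds $10m$. The simulation uses $O(m)$ bits.

If the sets intersect, then $\alpha_k\ge1/n\ge\alpha$. By Markov's inequality the answer is wrong with probability at most $1/10$.

Suppose the sets are disjoint. In period $t$, the new symbols that the two players see, in their own labels, are jointly independent of Alice's label $\sigma_t$. The outcomes are therefore independent fair coins. By Chebyshev's inequality the answer is wrong with probability at most $1/64$.

Hence $K=\Omega(n)$. Together with $K\ge k/2$, this proves the theorem. □

Next we show that the natural extension of the passive–active solution cannot reach this bound.

**Definition 3.** A pair of strategies is **passive–active** if play is divided into consecutive attempts of the following form. At the start of an attempt one player is designated passive. She privately draws a fresh language from her prior and follows it until the attempt ends. Her partner plays arbitrarily. The designation and the decision to end an attempt are made between periods. They may depend on past actions, on the parts of the priors revealed so far, and on randomness independent of the drawn languages.

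**Theorem 3.** *For all positive integers $\ell,W$ and every passive–active pair, there are priors with $\kappa(P,Q)\le\ell+2W$ for which $\mathbb EM\ge\ell W/2$.*

*Proof.* We formalize Example 1. Draw independent uniform sequences $c_0,c_1,\ldots,c_{W-1}$ and $c'_1,\ldots,c'_{W-1}$, and put $c_0'=c_0$. Let $P$ be the law of $c_gy$, where the index $g$ is uniform and $y$ is a uniform sequence of period $\ell$. Define $Q$ in the same way from the $c'_g$. For $k=\lceil\ell+\log W\rceil$ we have $\alpha_k\ge1/W$, so $\kappa\le\ell+2W$. It suffices to bound the expectation of $M$ averaged over these priors, and we may assume that it is finite.

Given the priors, the past and $g$, the passive player's first $\ell$ actions in an attempt are independent fair signs. This has two consequences. Each of the first $\ell$ periods of an attempt is a miscoordination with conditional probability $1/2$. Also, whether the attempt is **long**, meaning that it lasts at least $\ell$ periods, is independent of $g$.

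By the first consequence there are almost surely finitely many attempts, so the last one is infinite. In an attempt with $g\ne0$, every action of the passive player contains a fresh fair sign unknown to her partner. So the last attempt almost surely has $g=0$.

The expected number of long attempts with $g=0$ is thus at least $1$. By the second consequence, the expected number of long attempts is at least $W$. The expected number of periods that are among the first $\ell$ of their attempt is then at least $\ell W$, and $\mathbb EM\ge\ell W/2$. □

Taking $\ell=W$ shows that passive–active play can cost $\Omega(\kappa^2)$.

## 6. Symmetric Coordination: optimal universal strategies

Section 4 assumed that the players had agreed on their roles and on $N$. We now remove both assumptions. Following Leshno and Sudan, the players choose roles by private coin flips and try again if this fails.

Define **capped** $\mathrm{Search}(N)$ to be the procedure stopped as soon as it has made $10^5N$ miscoordinations. By Theorem 1 and Markov's inequality, when $N\ge12\kappa$,
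$$\mathbb P\big(\text{capped }\mathrm{Search}(N)\text{ never ends}\big)\ge1-\tfrac1{20}-\tfrac15=\tfrac34.\tag{5}$$

**Theorem 4.** *There are an absolute constant $C$ and a single strategy $U$, using public randomization, with the following property. If both players use $U$, then for all priors, all labelings and all integers $k\ge1$,*
$$\mathbb EM\le C\Big(k+\frac1{\alpha_k(P,Q)}\Big).$$

*Proof.* The strategy runs in stages $i=0,1,\ldots$, with $N_i=\lceil(5/4)^i\rceil$. At the start of a stage each player flips a private coin to decide whether to act as Alice or as Bob. She then plays that part in capped $\mathrm{Search}(N_i)$.

The ends of trials and stages depend only on the outcomes and on the public draws. The players therefore stay synchronized even if they choose the same role. In all cases stage $i$ has at most $10^5N_i$ miscoordinations.

Let $i_0$ be the first stage with $N_{i_0}\ge12\kappa$. In each stage the roles differ with probability $1/2$. By (5), each stage $i\ge i_0$ that begins lasts forever with conditional probability at least $1/3$. Hence
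$$\mathbb EM\le10^5\Big(\sum_{i<i_0}N_i+\sum_{j\ge0}(2/3)^jN_{i_0+j}\Big)=O(\kappa),$$
because $(2/3)(5/4)<1$. □

**Corollary 1.** *Suppose each player knows $n$ languages, at least $m\ge1$ of which are known to both. With public randomization they eventually coordinate, with $O(n/m+\log n)$ expected miscoordinations. For $m=1$ the optimal worst-case bound is $\Theta(n)$.*

*Proof.* Apply Theorem 4 to the uniform priors. The lower bound comes from the second construction in the proof of Theorem 2. □

**Remark.** The same strategy can also serve a partner who does not adapt at all. Begin stage $i$ by applying the halving rule to the partner's actions, until $N_i$ miscoordinations have occurred. This changes only the constant in Theorem 4. Against a partner who always follows $L$, the modified strategy makes $O(1+\log(1/P(L)))$ miscoordinations.

6.1. **Coordination without a public device.** The model of Leshno and Sudan has only private randomness. However, when both players act at random, the outcome of the period is a fair coin that both observe. Such coins are paid for in miscoordinations, so we must make do with few of them.

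**Theorem 5.** *There are an absolute constant $C$ and a single strategy $U'$, using only private randomness, with the following property. If both players use $U'$, then for all priors and labelings, with $\kappa=\kappa(P,Q)$,*
$$\mathbb EM_T\le C(\kappa+\log T)\quad\text{for every }T\ge1,\qquad\text{and}\qquad\mathbb EM\le C\kappa^2 .$$

*Proof.* Fix $N$. We first round the priors and then reduce the public randomness of $\mathrm{Search}(N)$.

*Rounding.* A player with prior $P$ places $2^N$ tokens on the empty string. Whenever the next period is revealed, she divides the tokens at each string between its two extensions by a fixed rule, so that every string $v$ holds at least $\lfloor2^NP(v)\rfloor$ tokens. This is possible because $\lfloor p\rfloor+\lfloor q\rfloor\le\lfloor p+q\rfloor$.

Let $\tilde P$ be the law of the path of a uniformly chosen token. It is a prior that she can evaluate online, and it does not depend on the play. If $P(L)\ge2^{-N}$, then $\tilde P(L)\ge P(L)/2$. Define $\tilde Q$ in the same way. For $k\le N$ we get $\alpha_{k+1}(\tilde P,\tilde Q)\ge\alpha_k(P,Q)/2$. Thus, if $N\ge24\kappa$, then $\kappa(\tilde P,\tilde Q)\le2\kappa$ and (5) applies to the rounded priors.

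*A short list of tapes.* A **tape** is a realization of all the public draws that $\mathrm{Search}(N)$ might use, for all trials, names and periods. A **situation** specifies:

- a starting time below $2^N$, and Alice's actions up to that time;
- both labelings on the first $2^N$ periods;
- both rounded priors on the first $2^N$ periods.

Each rounded prior is described there by $2^N$ strings of length $2^N$. So there are at most $2^{6\cdot4^N}$ situations. The situation and the tape determine the probability, over private coins, that capped $\mathrm{Search}(N)$ has not ended by period $2^N$.

Sample $2^{2N+9}$ independent tapes. Fix a situation, and consider the average of this probability over the sampled tapes. By Hoeffding's inequality, it falls more than $1/12$ below its mean with probability at most $\exp(-2^{2N+9}/72)$. This is less than $2^{-6\cdot4^N}$. So there is a list of tapes that loses at most $1/12$ in every situation. We fix such a list for each $N$, as part of the strategy.

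*The strategy.* Use the stages of Theorem 4, with roles chosen by private coins. A stage with parameter $N$ now has three parts.

1. The players make $r=\lfloor\sqrt N\rfloor$ attempts. In each, Alice follows a fresh language from her prior. Bob applies the halving rule to her actions, starting from his whole prior. An attempt ends after $r$ miscoordinations.
2. Both act by private fair coins for $2N+9$ periods. The outcomes select a tape from the list.
3. They run capped $\mathrm{Search}(N)$ on the rounded priors, with this tape.

The players stay synchronized whatever roles they choose, and the stage has $O(N)$ miscoordinations.

*The bound up to $T$.* Suppose $N\ge\max(24\kappa,\log T)$ and the roles differ. Condition on everything before part 2, and on Alice's actions during part 2. This fixes the situation in which part 3 starts, if it starts before period $2^N$ is over. The selected tape is still uniform on the list, because Bob's actions are fair coins.

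By (5) and the choice of the list, the stage has not ended by period $2^N\ge T$ with probability at least $3/4-1/12=2/3$. Including the choice of roles, each such stage outlasts period $T$ with conditional probability at least $1/3$. Summing as in Theorem 4 gives $\mathbb EM_T=O(\kappa+\log T)$.

*The total bound.* Let $k$ attain $\kappa$, and suppose $r\ge2\kappa$ and the roles differ. In each attempt of part 1, Alice draws a language counted in $\alpha_k$ with probability at least $\alpha_k$. Bob then errs at most $k<r$ times, so the attempt never ends. All $r$ attempts end with probability at most $(1-\alpha_k)^r\le e^{-2}$.

Hence every stage with $N\ge(2\kappa+1)^2$ lasts forever with conditional probability at least $(1-e^{-2})/2>1/3$. The same summation gives $\mathbb EM=O(\kappa^2)$. □

## 7. Concluding Remarks

We asked how many errors two strangers must make before they share a language. In the two-action game with public randomization, the worst-case answer is $\Theta(k+1/\alpha)$: the cost of learning one language plus the cost of locating the common ground. The players need no common labels, no assigned roles and no knowledge of each other's beliefs. Proposing privately drawn languages for the other to learn can be quadratically worse. The saving comes from using the shared history to name candidates, and from granting patience according to simplicity.

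Several questions remain. We do not know whether the term $\log T$ in Theorem 5 can be removed. Our bound is optimal as a function of $k$ and $\alpha$, but particular pairs of priors can be much easier, for instance when one prior is concentrated on a single language. It would also be valuable to know for which priors the additive bound can be attained with efficient computation.

## References

**Aumann, Robert J. and Michael Maschler**, with the collaboration of Richard E. Stearns, *Repeated Games with Incomplete Information*, MIT Press, 1995.

**Barzdin, Janis and Rusins Freivalds**, "On the prediction of general recursive functions," *Soviet Mathematics Doklady*, 1972, *13*, 1224–1228.

**Bavarian, Mohammad, Badih Ghazi, Elad Haramaty, Pritish Kamath, Ronald L. Rivest, and Madhu Sudan**, "Optimality of correlated sampling strategies," *Theory of Computing*, 2020, *16* (12).

**Blume, Andreas**, "Coordination and learning with a partial language," *Journal of Economic Theory*, 2000, *95* (1), 1–36.

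**Broder, Andrei Z.**, "On the resemblance and containment of documents," in *Compression and Complexity of Sequences*, 1997, pp. 21–29.

**Case, John, Sanjay Jain, Franco Montagna, Giulia Simi, and Andrea Sorbi**, "On learning to coordinate: random bits help, insightful normal forms, and competency isomorphisms," *Journal of Computer and System Sciences*, 2005, *71* (3), 308–332.

**Crawford, Vincent P. and Hans Haller**, "Learning how to cooperate: Optimal play in repeated coordination games," *Econometrica*, 1990, *58* (3), 571–595.

**Gan, Chenyu**, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

**Goldreich, Oded, Brendan Juba, and Madhu Sudan**, "A theory of goal-oriented communication," *Journal of the ACM*, 2012, *59* (2), 8.

**Haramaty, Elad and Madhu Sudan**, "Deterministic compression with uncertain priors," *Algorithmica*, 2016, *76* (3), 630–653.

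**Hardy, G. H. and J. E. Littlewood**, "A maximal theorem with function-theoretic applications," *Acta Mathematica*, 1930, *54*, 81–116.

**Håstad, Johan and Avi Wigderson**, "The randomized communication complexity of set disjointness," *Theory of Computing*, 2007, *3*, 211–219.

**Holenstein, Thomas**, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, 2009, *5*, 141–172.

**Juba, Brendan, Adam Tauman Kalai, Sanjeev Khanna, and Madhu Sudan**, "Compression without a common prior: an information-theoretic justification for ambiguity in language," in *Innovations in Computer Science*, 2011.

**Juba, Brendan and Madhu Sudan**, "Universal semantic communication I," in *Proceedings of the 40th ACM Symposium on Theory of Computing*, 2008, pp. 123–132.

**Juba, Brendan and Madhu Sudan**, "Efficient semantic communication via compatible beliefs," in *Innovations in Computer Science*, 2011.

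**Kalyanasundaram, Bala and Georg Schnitger**, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, 1992, *5* (4), 545–557.

**Kleinberg, Jon and Éva Tardos**, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM*, 2002, *49* (5), 616–639.

**Leshno, Jacob D. and Madhu Sudan**, "Universal communication via robust coordination," manuscript.

**Li, Cheuk Ting and Abbas El Gamal**, "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, 2018, *64* (11), 6967–6978.

**Littlestone, Nick**, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988, *2* (4), 285–318.

**Montagna, Franco and Daniel Osherson**, "Learning to coordinate: A recursion theoretic perspective," *Synthese*, 1999, *118* (3), 363–382.

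**Moulton, Ryan and Yunjiang Jiang**, "Maximally consistent sampling and the Jaccard index of probability distributions," in *IEEE International Conference on Data Mining*, 2018.

**Newman, Ilan**, "Private vs. common random bits in communication complexity," *Information Processing Letters*, 1991, *39* (2), 67–71.

**Razborov, Alexander A.**, "On the distributional complexity of disjointness," *Theoretical Computer Science*, 1992, *106* (2), 385–390.
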